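\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calD}{\mathcal D}
\newcommand{\calT}{\mathcal T}
\newcommand{\calS}{\mathcal S}
\newcommand{\SD}{\calS_{\calD}}
\newcommand{\repairs}{\mathrm{repairs}}
\newcommand{\naive}{\mathsf{naive}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\stab}{\mathsf{stab}}

\title{Database Repairs and Collective Attacks:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahmood, Virtema, Barlag and Ngonga Ngomo translate inconsistent databases into argumentation frameworks with collective attacks (SETAFs). Their main theorem says that under local-as-view tuple-generating dependencies (LTGDs) the resulting SETAF has exactly one preferred extension, namely the unique subset-repair. We give a simpler proof. It rests on one short lemma that describes all admissible sets, and the same lemma yields their correspondences for denial constraints (DCs) and for functional and inclusion dependencies. It also shows that their theorem for DCs and LTGDs \emph{together} is false as stated, already for three facts. We prove that theorem when every conflict has at most two facts. Without this restriction, every SETAF whose preferred extensions are the repairs may need exponentially many attacks. For fixed constraints, however, one can build in polynomial time a SETAF whose preferred extensions, restricted to the database, are the repairs.
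\end{abstract}

\section{Introduction}

A database that violates its integrity constraints (ICs) can be made consistent by deleting facts, and its maximal consistent subsets are called \emph{repairs}. Abstract argumentation~\cite{Dung} has a similar notion. A set of arguments is \emph{admissible} if it has no internal attack and counters all attacks on its members, and the maximal admissible sets are the \emph{preferred extensions}. A translation that turns repairs into extensions lets one use argumentation to reason about inconsistent data.

Mahmood, Virtema, Barlag and Ngonga Ngomo~\cite{MVBN26} give such a translation for denial constraints (DCs) and local-as-view tuple-generating dependencies (LTGDs). Its target is a framework with collective attacks, or SETAF~\cite{NP}. Their main finding~\cite[Thm.~14]{MVBN26} is that for LTGDs the repairs are the preferred extensions, of which there is exactly one. After a polynomial-time pre-processing, this extension is also naive and stable~\cite[Lem.~15]{MVBN26}.

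In this paper, we prove these statements in full and for the same translation. The original proof moves between repairs and preferred extensions in two directions, and transfers maximality by contradiction. For uniqueness, it appeals to the order-independence of a deletion process. We compare the two sides \emph{before} taking maximal elements. Lemma~\ref{lem:adm} says that
\begin{quote}
a set is admissible if and only if it is consistent and attacks a member of every conflict that it intersects.
\end{quote}
LTGDs create no conflicts, so admissible simply means consistent, and the union of all consistent sets is the one maximal such set. Neither a transfer of maximality nor a deletion process is needed. The lemma also covers DCs, functional dependencies (FDs) and inclusion dependencies (IDs), without the theorems on symmetric frameworks from~\cite{BB,CDM} that are invoked in~\cite{MVBN26}.

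One statement of~\cite{MVBN26} cannot be proved at its stated strength. Theorem~18 there claims that repairs and preferred extensions coincide for every set of DCs and LTGDs, and Example~\ref{ex:counter} refutes both inclusions. We determine exactly when the claim holds, show that no translation of polynomial size satisfies it in general, and recover it for fixed ICs by admitting auxiliary arguments into the extensions. Table~\ref{tab:overview} lists the results. The proof of the main theorem consists of Lemma~\ref{lem:adm} and Theorem~\ref{thm:ltgd} alone.

\paragraph{Related Work.}
Chomicki and Marcinkowski~\cite{CM} describe repairs under DCs as the maximal independent sets of a conflict hypergraph. Bienvenu and Bourgaux~\cite{BB} turn conflicts into collective attacks, and the correspondence for DCs alone is due to them. Repair checking under LTGDs is tractable by work of Afrati and Kolaitis~\cite{AK}. Closure of LTGDs under unions, and the resulting uniqueness of the subset-repair, are well known; see ten Cate, Fontaine and Kolaitis~\cite{tCFK}. The requirements that we use below resemble the necessities of Nouioua and Risch~\cite{NR}. Dvo\v{r}\'ak, Fandinno and Woltran~\cite{DFW} characterize the families of extensions that SETAFs can realize. Our lower bound starts from a standard observation in that area, namely that distinct preferred extensions attack each other.

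\paragraph{Prior Work.}
The idea of expressing support as defense against a self-attacking argument is taken from Mahmood et al., who used it for IDs in~\cite{MVBN24} and for LTGDs in~\cite{MVBN26}. The pre-processing is also theirs, and adapts an algorithm of Hannula and Hella~\cite{HH}. What we add is the exact description of the admissible sets, the proofs built on it, and the results of Section~\ref{sec:both}. Statement numbers of~\cite{MVBN26} refer to the arXiv version of May 2026.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
ICs & Semantics that gives the repairs & Here & In \cite{MVBN26}\\
\midrule
DCs & $\naive$, $\stab$, $\pref$ & Thm.~\ref{thm:dc} & Thm.~9\\
LTGDs & $\pref$ (one extension) & Thm.~\ref{thm:ltgd} & Thm.~14\\
LTGDs, pre-processed & $\naive$, $\stab$, $\pref$ & Lem.~\ref{lem:pre} & Lem.~15\\
DCs+LTGDs & $\pref$ fails in general & Ex.~\ref{ex:counter} & contrary to Thm.~18\\
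DCs+LTGDs & $\pref$, if conflicts have size $\le 2$ & Thm.~\ref{thm:both} & \\
\midrule
FDs & $\naive$, $\stab$, $\pref$ & Cor.~\ref{cor:af} & Cor.~23\\
IDs & $\pref$ (one extension) & Cor.~\ref{cor:af} & Cor.~27\\
FDs+IDs & $\pref$ & Cor.~\ref{cor:af} & Cor.~32\\
\bottomrule
\end{tabular}
\caption{Results for the translation of~\cite{MVBN26}. In the lower part, all attacks come from single arguments. Theorems~\ref{thm:lower} and~\ref{thm:proj} concern other translations.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

\paragraph{Databases and Integrity Constraints.}
A \emph{database} $\calT$ is a finite set of \emph{facts}, that is, of relational atoms without variables. A \emph{DC} and an \emph{LTGD} are sentences of the respective forms
\[
\forall \mathbf x\,\neg\bigl(\varphi(\mathbf x)\wedge\beta(\mathbf x)\bigr)
\qquad\text{and}\qquad
\forall \mathbf x\,\bigl(\alpha(\mathbf x)\to\exists \mathbf y\,\psi(\mathbf x,\mathbf y)\bigr).
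\]
Here $\varphi$ and $\psi$ are non-empty conjunctions of relational atoms, $\beta$ is a quantifier-free formula over built-in predicates, and $\alpha$ is one relational atom with variables $\mathbf x$. An \emph{FD} is a DC which says that two facts of a relation that agree on certain positions also agree on certain others. An \emph{ID} is an LTGD in which $\psi$ is one atom.

A \emph{constrained database} is a pair $\calD=\langle\calT,B\rangle$, where $B$ is a finite set of DCs and LTGDs. A set $P\subseteq\calT$ is \emph{consistent} if $P\models B$. The inclusion-maximal consistent sets form the family $\repairs(\calD)$.

\paragraph{Conflicts and Requirements.}
A \emph{conflict} is a subset of $\calT$ that violates some DC in $B$ while none of its proper subsets violates that DC. Every LTGD $\ell\in B$ as above and every fact $s=\alpha(\mathbf a)\in\calT$ give a \emph{requirement} $s_\ell$. Its \emph{owner} is $s$, and its \emph{supports} are the subsets of $\calT$ of the form $\psi(\mathbf a,\mathbf b)$, where a conjunction is read as a set of facts. By the semantics of the ICs, a set $P\subseteq\calT$ is consistent if and only if
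\begin{itemize}
\item[(C1)] $P$ includes no conflict, and
\item[(C2)] $P$ includes a support of every requirement whose owner is in $P$.
\end{itemize}
It is convenient to keep only this information. An \emph{instance} consists of a finite set $\calT$ of facts, a family of non-empty subsets of $\calT$ called conflicts, and a finite set $Q$ of requirements, disjoint from $\calT$. Each requirement has an owner in $\calT$ and a family of subsets of $\calT$ as its supports. Consistent sets and repairs of an instance are defined through (C1) and (C2). We identify a constrained database with its instance. For fixed $B$, the instance can be computed in polynomial time by trying all assignments to the variables.

\paragraph{Set-Based Argumentation.}
A \emph{SETAF} $\calS=(A,R)$ has a finite set $A$ of arguments and a set $R\subseteq 2^A\times A$ of attacks. We abbreviate $(\{s\},t)$ to $(s,t)$. If all attacks have this form, then $\calS$ is an \emph{AF}. A set $E\subseteq A$ \emph{attacks} $t$ if $(X,t)\in R$ for some $X\subseteq E$, and it \emph{counters} an attack $(X,t)$ if it attacks a member of $X$. The set $E$ is
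\begin{enumerate}
\item \emph{conflict-free} if it attacks none of its members;
\item \emph{admissible} if it is conflict-free and counters every attack on its members;
\item \emph{naive} (\emph{preferred}) if it is a maximal conflict-free (admissible) set;
\item \emph{stable} if it is admissible and attacks every argument outside $E$.
\end{enumerate}
We write $\naive(\calS)$, $\pref(\calS)$ and $\stab(\calS)$ for the respective families of \emph{extensions}. Stable sets are preferred, as they have no conflict-free proper superset.

\section{Translating Databases to SETAFs}

We first recall the translation and describe its admissible sets. The three subsections then apply this description to DCs, to LTGDs, and to their combination.

\begin{definition}[{\cite[Defs.~7, 11 and 17]{MVBN26}}]\label{def:setaf}
The SETAF $\SD$ of an instance $\calD$ has the arguments $\calT\cup Q$ and the following attacks:
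\begin{itemize}
\item $(C\setminus\{t\},t)$ for every conflict $C$ and every $t\in C$;
\item $(q,q)$ and $(q,s)$ for every requirement $q$ with owner $s$;
\item $(S,q)$ for every requirement $q$ and every support $S$ of $q$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:adm}
The conflict-free sets of $\SD$ are the subsets of $\calT$ that satisfy \textup{(C1)}. The admissible sets are the consistent sets $P\subseteq\calT$ such that
\begin{equation}\tag{$*$}\label{star}
P\text{ attacks a member of every conflict that it intersects.}
\end{equation}
\end{lemma}

\begin{proof}
Requirements attack themselves, and a set of facts attacks one of its members exactly when it includes a conflict. This is the first claim. Now let $P$ be conflict-free. There are two kinds of attacks on a fact $t\in P$. The set $P$ counters $(q,t)$ iff it includes a support of $q$, which gives (C2). Since $P$ does not attack $t$, it counters $(C\setminus\{t\},t)$ iff it attacks a member of $C$, which gives~\eqref{star}.
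\end{proof}

\subsection{Simulating Denial Constraints}

\begin{theorem}\label{thm:dc}
Let $\calD$ be an instance without requirements, such as a database constrained by DCs. Then $\repairs(\calD)=\naive(\SD)=\stab(\SD)=\pref(\SD)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm}, consistent means conflict-free, so the repairs are the naive extensions. Adding a new fact $t$ to a repair $P$ completes a conflict, and so $P$ attacks $t$. As every conflict has a member outside $P$, condition~\eqref{star} holds. Thus $P$ is stable, and hence preferred. Conversely, a preferred extension lies in some repair, and equals it because that repair is admissible.
\end{proof}

\subsection{Simulating LTGDs}

The following is the main theorem of~\cite{MVBN26}.

\begin{theorem}\label{thm:ltgd}
Let $\calD=\langle\calT,L\rangle$, where $L$ is a set of LTGDs. Then there is a set $U\subseteq\calT$ with $\repairs(\calD)=\pref(\SD)=\{U\}$.
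\end{theorem}

\begin{proof}
There are no conflicts, so by Lemma~\ref{lem:adm} the admissible sets and the consistent sets are the same family, namely the subsets of $\calT$ that satisfy (C2). This condition is preserved by unions. Hence the union $U$ of the family is its greatest member.
\end{proof}

\paragraph{Pre-processing.}
The procedure of~\cite{MVBN26} repeats the following step while it applies. Choose a requirement whose only remaining attacker is itself. Delete its owner $s$, all requirements owned by $s$, and all attacks that involve a deleted argument.

\begin{lemma}\label{lem:pre}
In the setting of Theorem~\ref{thm:ltgd}, the pre-processing takes time polynomial in the size of $\SD$. In its output, $U$ is the only naive, the only stable and the only preferred extension.
\end{lemma}

\begin{proof}
Each step scans the framework and deletes a fact, which gives the time bound. As long as $U$ is intact, it attacks all requirements owned by its members, so no member of $U$ is ever deleted. At the end, the remaining facts satisfy (C2), so they form exactly $U$. The conflict-free sets of the output are the subsets of $U$, and $U$ attacks every remaining requirement. Thus $U$ is the greatest conflict-free set and is stable.
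\end{proof}

\subsection{Simulating DCs and LTGDs Together}\label{sec:both}

Theorem~18 of~\cite{MVBN26} asserts that $\repairs(\calD)=\pref(\SD)$ for all sets of DCs and LTGDs, and its proof refers to the two separate cases. These cases do not combine. Under DCs alone, a repair satisfies~\eqref{star} because it attacks every fact that it omits. Once LTGDs are present, a fact may be omitted for lack of support without being attacked.

\begin{example}\label{ex:counter}
Let $\calT$ consist of $a=T_1(0)$, $b=T_2(0)$ and $c=T_3(0)$, and take the ICs
\[
\forall x\,\neg\bigl(T_1(x)\wedge T_2(x)\wedge T_3(x)\bigr),\qquad
\forall x\,\bigl(T_2(x)\to T_3(x)\bigr),\qquad
\forall x\,\bigl(T_3(x)\to T_2(x)\bigr).
\]
The consistent sets are $\emptyset$, $\{a\}$ and $\{b,c\}$, so $\{a\}$ is a repair. But $\{a\}$ attacks nothing in $\SD$, and so it does not counter $(\{b,c\},a)$. The only preferred extension is $\{b,c\}$. The pre-processing does not help, since it deletes nothing.

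The other inclusion can fail too. Replace the right-hand sides of both IDs by $T_4(x)$, and keep $\calT$ unchanged. Then the only repair is $\{a\}$, while the only preferred extension is $\emptyset$.
\end{example}

Lemma~\ref{lem:adm} tells us what remains true. By Example~\ref{ex:counter}, the bound of two in the next theorem is best possible.

\begin{theorem}\label{thm:both}
Let $\calD$ be an instance, such as a database constrained by DCs and LTGDs. Then $\repairs(\calD)=\pref(\SD)$ if and only if every repair satisfies~\eqref{star}. This is the case whenever all conflicts have at most two facts.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm}, every admissible set lies in a repair. So the repairs are the maximal admissible sets iff they are all admissible, that is, iff they all satisfy~\eqref{star}. If a repair $P$ intersects a conflict $C$ with $|C|\le2$, then (C1) gives $C=\{t,u\}$ with $t\in P$ and $u\notin P$, and $t$ attacks $u$.
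\end{proof}

For larger conflicts, one may look for a different translation. Some SETAF always has the repairs as its preferred extensions, as is known from~\cite{DFW}. Indeed, one can drop the requirements, take as conflicts the minimal subsets of $\calT$ that lie in no repair, and apply Theorem~\ref{thm:dc}. However, exponential size cannot be avoided, whatever further arguments are used.

\begin{theorem}\label{thm:lower}
There is a fixed set $B$ of one DC and one ID, and for every $n\ge 1$ a database $\calT_n$ of $5n+3$ facts, with the following property. Every SETAF in which all repairs of $\langle\calT_n,B\rangle$ are preferred extensions has at least $3^n$ attacks.
\end{theorem}

\begin{proof}
Read a fact $G(i,v,w)$ as an edge of color $i$ with tail $v$ and head $w$. The DC forbids three edges of one color with pairwise distinct tails. The ID is
\[
\forall i,v,w\,\bigl(G(i,v,w)\to\exists j,z\,G(j,w,z)\bigr).
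\]
The database $\calT_n$ consists of
\[
a=G(0,1,1),\qquad b=G(0,4,5),\qquad c=G(0,5,4),
\]
and the loops $G(i,v,v)$ for $1\le i\le n$ and $1\le v\le5$. A subset is consistent iff it has at most two facts of each color, contains $b$ only together with $c$ or a loop at $5$, and contains $c$ only together with $b$ or a loop at $4$.

Form a set $M$ by choosing, for each color $i\geq1$, two of the three loops at $1$, $2$ and $3$. There are $3^n$ such sets. The consistent proper supersets of $M$ are $P=M\cup\{a\}$ and $P'=M\cup\{b,c\}$, so both are repairs.

Consider a SETAF as in the statement. We claim that $P$ attacks $b$ or $c$. The set $P\cup P'$ counters all attacks on its members and properly includes the preferred extension $P$, so it is not conflict-free. Take an attack $(X,t)$ with $X\cup\{t\}\subseteq P\cup P'$. If $t\in P$, then $P$ attacks a member of $X$. This member lies in $P'\setminus P=\{b,c\}$, because $P$ is conflict-free. If $t\in P'$, the same reasoning gives an attack from a subset of $P'$ on a member of $P$, and the first case applies to that attack. The claim follows.

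So there is an attack $(Y,u)$ with $Y\subseteq P$ and $u\in\{b,c\}$. Suppose that some $e\in M$ is missing from $Y$. Let $f$ be the loop at the head of $u$ that has the color of $e$. Then $(P\setminus\{e\})\cup\{u,f\}$ is consistent and includes $Y\cup\{u\}$. A repair that extends this set is not conflict-free, a contradiction. Hence $Y\setminus\{a\}=M$, and different sets $M$ give different attacks.
\end{proof}

Theorem~\ref{thm:lower} relies on the repairs being extensions themselves. If extensions may contain auxiliary arguments, then polynomial size suffices. We show this by a reduction to conflicts of size two.

\begin{theorem}\label{thm:proj}
Fix a set $B$ of DCs and LTGDs. From $\calD=\langle\calT,B\rangle$ one can compute in polynomial time a SETAF $\calS$ such that $\repairs(\calD)=\{E\cap\calT\mid E\in\pref(\calS)\}$.
\end{theorem}

\begin{proof}
We build an instance $\calD'$ whose consistent sets describe chains of consistent sets of $\calD$. Its facts are those of $\calT$ and, for each \emph{level} $i\in\{0,\dots,|\calT|\}$, a marker $\lambda_i$ and two copies $t_i^+,t_i^-$ of each $t\in\calT$. Its conflicts are the pairs $\{t_j^+,t_i^-\}$ with $j\le i$. Each of the following statements defines a requirement, by naming its owner and then its supports.
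\begin{enumerate}
\item[(1)] Each $t\in\calT$ needs $\{t_i^+\}$ for some $i$. Each copy $t_i^+$ or $t_i^-$ needs $\{\lambda_i\}$.
\item[(2)] For each $t\in\calT$, the marker $\lambda_i$ needs $\{t_i^+\}$ or $\{t_i^-\}$.
\item[(3)] For each conflict $C$ of $\calD$, the marker $\lambda_i$ needs $\{t_i^-\}$ for some $t\in C$.
\item[(4)] For each requirement $q$ of $\calD$ with owner $s$, the marker $\lambda_i$ needs $\{s_i^-\}$, or $\{t_i^+\mid t\in S\}$ for some support $S$ of $q$.
\item[(5)] If $i\ge1$, the marker $\lambda_i$ needs $\{t_{i-1}^-,t_i^+\}$ for some $t\in\calT$.
\end{enumerate}
Let $\calS=\calS_{\calD'}$, which can be computed in polynomial time. Theorem~\ref{thm:both} gives $\pref(\calS)=\repairs(\calD')$.

Let $P_0\subsetneq\dots\subsetneq P_k$ be consistent sets of $\calD$, so that $k\le|\calT|$, and let $V\subseteq P_k$. Their \emph{code} is the set
\[
V\cup\bigcup_{i=0}^k\bigl(\{\lambda_i\}\cup\{t_i^+\mid t\in P_i\}\cup\{t_i^-\mid t\in\calT\setminus P_i\}\bigr).
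\]
A code includes no conflict of $\calD'$ and meets (1)--(5), so it is consistent. Conversely, let $E\neq\emptyset$ be consistent in $\calD'$. By (1) and (5), its markers are $\lambda_0,\dots,\lambda_k$ for some $k\ge0$, and it contains no copy of a higher level. By (2) and the conflicts, $E$ contains exactly one of $t_i^+,t_i^-$ for all $t$ and $i\le k$, and the sets $P_i=\{t\mid t_i^+\in E\}$ increase with $i$. They are consistent by (3) and (4), and distinct by (5). Finally, $E\cap\calT\subseteq P_k$ by (1). Thus $E$ is a code.

Codes exist, since $\emptyset$ is consistent in $\calD$. The repairs of $\calD'$ are therefore the maximal codes. A code can grow only by enlarging $V$ or by appending sets to the chain. Hence it is maximal iff $V=P_k$ and $P_k$ is a repair of $\calD$. Every repair of $\calD$ occurs in this way, already with $k=0$.
\end{proof}

\section{The Case of FDs and IDs}

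A conflict of an FD has two facts, and a support for an ID has one. For these ICs, $\SD$ is therefore an AF, and it is the AF defined in~\cite[Sec.~4]{MVBN26}. It is found by inspecting pairs of facts for each IC, which takes polynomial time even when the ICs are part of the input.

\begin{corollary}\label{cor:af}
Let $\calD=\langle\calT,B\rangle$, where $B$ consists of FDs and IDs. Then $\repairs(\calD)=\pref(\SD)$. If $B$ contains only FDs, the repairs are also the naive and the stable extensions. If $B$ contains only IDs, there is exactly one repair, and after pre-processing it is the only naive, stable and preferred extension.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:both} for the first claim, Theorem~\ref{thm:dc} for the second, and Theorem~\ref{thm:ltgd} with Lemma~\ref{lem:pre} for the third.
\end{proof}

\section{Concluding Remarks}

\paragraph{Overview.}
In the translation of~\cite{MVBN26}, admissibility differs from consistency only by condition~\eqref{star}. This condition is empty for LTGDs, automatic for conflicts of size at most two, and a consequence of maximality for DCs alone. It can fail as soon as a conflict of size three is combined with IDs. The complexity theorems of~\cite[Thms.~19, 20, 33 and 36]{MVBN26} are argued there directly on databases. They do not depend on the refuted statement, and we have not reproved them.

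\paragraph{Discussion and Future Work.}
The translation of Theorem~\ref{thm:proj} preserves whether a fact lies in some repair and whether it lies in all repairs. It need not preserve the number of repairs, since several chains can end in the same repair. We leave open whether, for fixed DCs and LTGDs, a polynomial-time translation can make $E\mapsto E\cap\calT$ a bijection from the preferred extensions to the repairs.

\end{document}
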